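\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\cF}{\mathcal F}
\newcommand{\dm}{\mathsf d}
\newcommand{\one}{\mathbf 1}
\newcommand{\EDM}{{\rm EDM}}

\begin{document}

\title{\bf Oracle bandwidth selection for modal clustering with regular boundaries: a threshold at dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modal clustering divides the sample space into the basins of attraction of the modes of a density. The natural loss of a data-based partition is its distance in measure from this target, but there are no labels from which to compute it. We show that in dimension $d\ge3$ the loss can nevertheless be estimated with an error of smaller order than the minimax risk of clustering itself. The estimator clusters several subsamples and combines their votes with signed weights. Using $o(n)$ validation observations, it selects from a large finite family of arbitrary partitions, built on $n$ observations, one whose loss exceeds the smallest by a vanishing fraction of the minimax risk. This yields a selector of bandwidths or bandwidth matrices that has oracle constant one and adapts to the smoothness. In dimensions one and two the loss cannot be estimated so accurately. There, no selector has such a guarantee with any constant, provided that the kernel is of sufficiently high order or the problem has a mirror symmetry. The results concern H\"older classes of smoothness above $5/2$ around a reference density. They assume an eigenvalue inequality at the saddle points, and the loss is measured on a compact window that avoids the singular points of the cluster boundaries.
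\end{abstract}

\section{Introduction}

A clustering method can be assessed statistically only after its population target has been specified. In the modal approach the target is the partition of the sample space into the basins of attraction of the density modes \cite{FH75,Cha15}. It is usually estimated through the basins of a kernel density estimate, and the outcome depends heavily on the bandwidth.

Casa, Chac\'on and Menardi \cite{CCM} proposed to choose the bandwidth by minimizing the expected distance in measure (EDM), which is the expected probability mass assigned to the wrong cluster. They derived an asymptotic formula for the EDM in one dimension and built plug-in selectors on it. In their simulations these selectors did not generally improve on a bandwidth designed for gradient estimation. The multivariate problem was explored numerically, in dimension two and with the density known.

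In several dimensions, upper bounds on the clustering error are given in \cite{ACSW,CGW}, and \cite{ACSW} lists the estimation of the risk and the choice of the bandwidth as open problems. The selectors of \cite{CD13,CGW16} target the density gradient. A limit theorem for a single estimated gradient line over a bounded time interval was recently proved in \cite{AQ26}, following \cite{KSC}. We know of no multivariate selector that has been shown to compete with the bandwidth that is best for clustering. For density estimation, cross-validation has this property with constant one in squared error \cite{Stone}, and the combinatorial method has it with constant three in $L_1$ \cite{DL}. Neither applies here, because the sample does not reveal which points are misclassified.

Our main result is that, for $d\ge3$, the distance in measure from any given partition to the population clustering can be estimated more accurately than the population clustering itself. This gives an oracle inequality with constant one for choosing among arbitrary clustering procedures. We also show that the restriction on the dimension is necessary, so that the two dimensions examined in \cite{CCM} are exceptional. All the results are stated for H\"older smoothness above $5/2$, in a neighbourhood of a reference density, on a compact window where the cluster boundaries are regular hypersurfaces, and under an eigenvalue inequality at the saddle points.

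The source of the gain is the discovery by Lepski, Nemirovski and Spokoiny \cite{LNS} that polynomial approximation estimates the $L_1$ norm of a signal slightly faster than the signal can be estimated. This was developed in \cite{CL11,HJM}, and \cite{HJM} combined it with Lepski's rule \cite{Lep90}, as we do. Those estimators act on Gaussian linear statistics of known variance. A cluster boundary is instead a nonlinear and nonlocal function of the density, and its estimate has an unknown variance. We get around this by applying the polynomial to the probability that a point receives a given label.

Section 2 fixes the framework. Section 3 presents the loss estimator and the oracle inequality. Section 4 contains the lower bounds, and Section 5 concludes. Proofs are collected in Appendix A.

\section{Background}

Let $\Omega\subset\R^d$ be a compact window. For a function $p$ with bounded continuous derivatives up to order two, a \emph{trajectory} is a solution of $x'(t)=\nabla p(x(t))$. The modal partition $\sC(p)$ of $\Omega$ has one cell for each strict local maximum that attracts some trajectory from $\Omega$, and one more cell for the remaining points. If $P_f$ is the distribution with density $f$, the \emph{distance in measure} between two countable partitions of $\Omega$ is
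\[
\dm_f(\sC,\sD)=P_f(\Omega)-\sup_\pi\sum_{(C,D)\in\pi}P_f(C\cap D).
\]
Here $\pi$ ranges over matchings, that is, sets of pairs in which no cell is used twice. This is the distance of \cite{Cha15,CCM} restricted to $\Omega$, and it satisfies the triangle inequality. The \emph{loss} of $\sD$ is $L_f(\sD)=\dm_f(\sC(f),\sD)$.

Fix $5/2<\beta_0\le\beta_1<\infty$. Let $K$ be a $C^3$ kernel supported in the unit ball, with integral one, whose moments of orders $1,\dots,q-1$ vanish for an integer $q\ge\beta_1-1$. If $\beta_1\le3$, a nonnegative symmetric kernel will do. For a sample $X_1,\dots,X_n$ from $f$, put $K_h=h^{-d}K(\cdot/h)$ and
\[
\hat f_h(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \EDM_f(h)=\E_fL_f(\sC(\hat f_h)).
\]

We write $\|f\|_\beta$ for the usual H\"older norm on $\R^d$, in which derivatives are taken up to the largest integer strictly below $\beta$. A nondegenerate critical point is called a \emph{mode} if its Hessian has no positive eigenvalue, and a \emph{pass} if it has exactly one. Throughout the paper, $f_0$ is a reference density with $\|f_0\|_{\beta_0}<\infty$ that satisfies the following conditions.

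\begin{itemize}
\item[(A1)] Every trajectory of $f_0$ starting in $\Omega$ converges to a mode or to a pass. The two trajectories that leave each of these passes converge to modes.
\item[(A2)] If $d\ge2$, then $b>a/2$ at each of these passes, where $b$ is the positive eigenvalue of the Hessian and $-a$ is the negative eigenvalue closest to zero.
\end{itemize}

Let $\Gamma$ be the set of points attracted by these passes. It contains the cluster boundaries in $\Omega$. For a positive Morse--Smale density vanishing at infinity, (A1) holds whenever $\Omega$ avoids the points attracted by critical points with two or more positive eigenvalues. Those points form a set of dimension at most $d-2$. For the normal mixture $\frac12N(-\mu e_1,I)+\frac12N(\mu e_1,I)$ one has $b/a=\mu^2-1$, and both conditions hold for every $\Omega$ when $\mu^2>3/2$.

For a fixed $\Lambda>0$ and $\beta\in[\beta_0,\beta_1]$, we work with the classes
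\[
\cF(\beta)=\{f\text{ a density}:\ \|f\|_\beta\le\Lambda,\ \|f-f_0\|_{C^2}\le\eta\},
\]
where $\eta>0$ is a sufficiently small constant that does not depend on the sample size. Our procedures use none of $f_0,\Lambda,\eta,\beta$. In particular, the upper bounds apply to each individual density of smoothness $\beta$ satisfying (A1)--(A2). Finally, set
\begin{equation}\label{eq:rate}
d_*=\max(d-1,1),\qquad \gamma=\frac{\beta-1}{2\beta+d_*},\qquad \rho_n=n^{-\gamma}.
\end{equation}
Theorem \ref{thm:lower} will show that $\rho_n$ is the order of the minimax clustering risk, so it is the scale against which remainders must be judged. For $\beta=3$ and $d=1$ it is the rate $n^{-2/7}$ that results from \cite{CCM}.

\section{Loss estimation for modal clustering}

\subsection{Signed votes and bandwidth selection}

Suppose that $k$ independent clusterings each give a point a certain label with probability $t$. If the estimated boundary fluctuates symmetrically about the true one, that label is correct exactly when $t>1/2$. The indicator of this event has no unbiased estimator, but every polynomial in $t$ of degree $k$ has one. We therefore approximate the indicator by a polynomial.

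Let $k=4l-3$ with $l$ odd, so that $k\equiv1\pmod 8$, and let $T_l$ be the Chebyshev polynomial of degree $l$. Define
\[
Q(t)=\frac{\int_{-1}^{2t-1}\{T_l(x)/x\}^4dx}{\int_{-1}^{1}\{T_l(x)/x\}^4dx}=\sum_{i=0}^kQ_it^i,
\qquad
w(v)=\sum_{i=0}^kQ_i\binom vi\Big/\binom ki,
\]
for $v=0,\dots,k$. Write $\|w\|=\max_v|w(v)|$, and let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lem:w}
If $V$ is binomial with parameters $k$ and $t$, then $\E w(V)=Q(t)$. Moreover $w(0)=0$, $w(k)=1$, $Q(1-t)=1-Q(t)$ and, for an absolute constant $C$,
\[
\|w\|\le C9^k,\qquad 0\le Q'\le Ck\ \text{ on }[0,1],\qquad \int_\R\big|Q(\Phi(y))-\one\{y>0\}\big|\,dy\le \frac Ck.
\]
\end{lemma}

Given a validation sample of size $m$ from $f$ and an auxiliary bandwidth $g$, the loss of a partition $\sD$ is estimated as follows.

\begin{enumerate}
\item From the first half of the sample form $k$ disjoint blocks of size $N=\lfloor m/(2k)\rfloor$. On each block compute the kernel estimate with bandwidth $g$ and its modal partition of $\Omega$.
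\item Group the local maxima attached to these partitions by single linkage at distance $1/\log m$, and call each group a label. Let $V_j(x)$ be the number of blocks that give $x$ the label $j$.
\item With $P'$ the empirical measure of the second half of the sample, put
\[
\hat P_j(A)=\int_Aw(V_j(x))\,dP'(x),\qquad
\hat L_g(\sD)=P'(\Omega)-\sup_\pi\sum_{(j,D)\in\pi}\hat P_j(D),
\]
where $\pi$ ranges over matchings between labels and cells of $\sD$.
\end{enumerate}

The auxiliary bandwidth is chosen by Lepski's rule. Let $\mathfrak D$ be a finite family of partitions, let $\mathcal G$ be the set of integer powers of two in $[m^{-1/(2\beta_0+d-1)}/\log m,\,1]$, and put $\epsilon(g)=(mkg^{d+1})^{-1/2}$. For a threshold $\tau$, let $\hat g$ be the largest $g\in\mathcal G$ such that
\begin{equation}\label{eq:lepski}
\max_{\sD\in\mathfrak D}|\hat L_g(\sD)-\hat L_{g'}(\sD)|\le\tau\epsilon(g')\quad\text{for all }g'\in\mathcal G,\ g'\le g.
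\end{equation}
The final estimator is $\hat L=\hat L_{\hat g}$.

\begin{theorem}\label{thm:loss}
Let $d\ge3$ and assume (A1)--(A2). There are positive constants $c_1,\tau_0,C,m_0$ with the following property. Let $m\ge m_0$, $k\le c_1\log m$ and $\tau\ge\tau_0$, and let $\mathfrak D$ be any deterministic family of at most $\exp(m^{c_1})$ countable Borel partitions of $\Omega$. Then, for all $\beta\in[\beta_0,\beta_1]$ and $f\in\cF(\beta)$, with probability at least $1-1/m$,
\[
\max_{\sD\in\mathfrak D}\big|\hat L(\sD)-L_f(\sD)\big|\le C\tau\,(mk)^{-\gamma}.
\]
\end{theorem}

Thus $m$ observations evaluate a partition as accurately as $mk$ observations could estimate the population clustering. Since $k$ may diverge, a negligible amount of validation data suffices. To be specific, take
\begin{equation}\label{eq:tuning}
m=\Big\lceil\frac n{\log\log n}\Big\rceil,\qquad \tau=\log\log n,
\end{equation}
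and let $k$ be the largest integer with $k\equiv1\pmod 8$ and $k\le\log n/\log\log n$.

\begin{theorem}\label{thm:oracle}
Let $d\ge3$ and assume (A1)--(A2). Let $\mathfrak D$ consist of at most $\exp(n^{c_1/2})$ countable Borel partitions of $\Omega$, computed in any way from $X_1,\dots,X_n$. Let $\hat\sD$ minimize $\hat L$ over $\mathfrak D$, where $\hat L$ uses $m$ further independent observations and the tuning above. For all large $n$, all $\beta\in[\beta_0,\beta_1]$ and all $f\in\cF(\beta)$,
\begin{equation}\label{eq:oracle}
L_f(\hat\sD)\le\min_{\sD\in\mathfrak D}L_f(\sD)+C\,\frac{(\log\log n)^2}{(\log n)^{\gamma}}\,\rho_n
\end{equation}
with probability at least $1-1/m$. The inequality also holds between the expectations of its two sides.
\end{theorem}

The oracle in \eqref{eq:oracle} knows both $f$ and the sample, so it is at least as good as the minimizer of the EDM. Call a set $\mathcal H_n$ of bandwidths a \emph{grid} if it has at most $\exp(n^{c_1/2})$ elements and contains the integer powers of two in $[1/n,1]$.

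\begin{corollary}\label{cor:h}
Let $d\ge3$, assume (A1)--(A2), and let $\hat h$ be selected as in Theorem \ref{thm:oracle} from a grid $\mathcal H_n$. For every $\beta\in[\beta_0,\beta_1]$, uniformly over $f\in\cF(\beta)$,
\[
\E_fL_f(\sC(\hat f_{\hat h}))\le\min_{h\in\mathcal H_n}\EDM_f(h)+o(\rho_n)=O(\rho_n).
\]
The first inequality holds equally for any set of at most $\exp(n^{c_1/2})$ bandwidth matrices.
\end{corollary}

\subsection{Some remarks}

\begin{remark}
Nothing is assumed about the shape or origin of the candidates. They may have spurious clusters, and they may come from discrete mean shift iterations, variable bandwidths, nearest neighbours or mixture models. No asymptotic formula for their risk is needed.
\end{remark}

\begin{remark}
The gain can be explained informally. Using a block in place of the whole sample multiplies the standard deviation of the boundary by $\sqrt k$. A majority vote resolves the label probability to within $1/\sqrt k$, which merely recovers this factor. The polynomial $Q$ resolves it to within $1/k$, at the cost of weights that may be exponentially large. The resulting noise has to average out along the boundary. Estimation errors are strongly dependent along a trajectory, so the averaging must take place across trajectories. Those on the boundary form a family of dimension $d-2$, and this is where $d\ge3$ enters.
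\end{remark}

\begin{remark}
The remainder in Corollary \ref{cor:h} is additive. Along any sequence in $\cF(\beta)$ whose oracle risk is at least a constant times $\rho_n$, the ratio of the achieved risk to the oracle risk is at most $1+o(1)$. Under condition (B) below, Corollary \ref{cor:h} and Theorem \ref{thm:lower}(a) show that the largest oracle risk over the class is of this order. We make no claim about the ratio at densities where the oracle risk is much smaller.
\end{remark}

\section{Lower bounds and the role of the dimension}

Fix $\beta\in[\beta_0,\beta_1]$. For lower bounds the class must leave room for perturbations, and the window must contain a piece of boundary.

\begin{itemize}
\item[(B)] The density $f_0$ has bounded derivatives of all orders and $\|f_0\|_\beta<\Lambda$. Some interior point $z_0$ of $\Omega$ with $f_0(z_0)>0$ is attracted by a pass that joins two different modes.
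\end{itemize}

In this section estimators may use $2n$ observations, which is more than the $n+m$ used above, and they may depend on $\beta$ and $f_0$.

\begin{theorem}\label{thm:lower}
Assume (A1), (A2) and (B). There are $c,C>0$ such that the following hold for all large $n$.
\begin{itemize}
\item[(a)] In every dimension, $c\rho_n\le\inf_{\hat\sD}\sup_{f\in\cF(\beta)}\E_fL_f(\hat\sD)\le C\rho_n$.
\item[(b)] Every estimator $\tilde L$ of the loss of the fixed partition $\sC(f_0)$ satisfies
\[
\sup_{f\in\cF(\beta)}\E_f\big|\tilde L-L_f(\sC(f_0))\big|\ge
\begin{cases}c\rho_n,&d\le2,\\ c\rho_n(\log n)^{\gamma-1},&d\ge3.\end{cases}
\]
\end{itemize}
\end{theorem}

Hence the loss is easier to estimate than the clustering exactly when $d\ge3$, and even then the gain can only be logarithmic. The same threshold governs bandwidth selection.

\begin{theorem}\label{thm:low}
Let $d\in\{1,2\}$ and assume (A1), (A2) and (B).
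\begin{itemize}
\item[(a)] Suppose that $q>\beta-1$, or else that $f_0$ and $K$ are even in the first coordinate and $\Gamma\subset\{x_1=0\}$. Let $\mathcal H_n$ contain the integer powers of two in $[1/n,1]$. For every $A\ge1$ there is $c>0$ such that, for all large $n$ and every data-based partition $\hat\sD$,
\[
\sup_{f\in\cF(\beta)}\Big\{\E_fL_f(\hat\sD)-A\inf_{h\in\mathcal H_n}\EDM_f(h)\Big\}\ge c\rho_n.
\]
\item[(b)] For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$, every $\hat\sD$ with $\E_{f_0}L_{f_0}(\hat\sD)\le n^{-\gamma-\varepsilon}$ satisfies $\sup_{f\in\cF(\beta)}\E_fL_f(\hat\sD)\ge c(\log n)^\gamma\rho_n$.
\end{itemize}
\end{theorem}

The symmetric case of part (a) covers the setting $q=2$, $\beta=3$ of \cite{CCM}. It uses the disappearance of the bias under symmetry, which is noted in their Remark 4. The statement is uniform over the class, so it does not prevent a plug-in selector from being asymptotically optimal at a fixed density. Part (b) says that adaptation to the smoothness costs a logarithmic factor when $d\le2$, whereas by Corollary \ref{cor:h} it costs nothing in rate when $d\ge3$. The proof uses the classical two-point argument of \cite{Lep90,BL96}; see \cite{Kle} for the corresponding phenomenon in mode estimation.

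\section{Conclusions}

Under (A1)--(A2) and smoothness above $5/2$, the distance in measure can be used as an empirical selection criterion in three or more dimensions. The selected partition matches the best candidate up to a vanishing fraction of the minimax risk. In one and two dimensions, under the conditions of Theorem \ref{thm:low}, no method has this guarantee.

The results are asymptotic and the gain is logarithmic, so they do not establish an advantage at moderate sample sizes. The exact power of the logarithm is left open by Theorems \ref{thm:loss} and \ref{thm:lower}(b). We have not treated the tails of the density, the junctions of boundaries, or passes with $b\le a/2$. At such passes our bound on the noise shared by all the boundary trajectories is no longer negligible.

\appendix
\section{Proofs}

The letters $c,C$ denote positive constants that depend only on $d,f_0,\Omega,\Lambda,\beta_0,\beta_1$ and $K$, unless otherwise indicated. Sample sizes are assumed large.

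\subsection{The weights}

\begin{proof}[Proof of Lemma \ref{lem:w}]
The identity $\E\binom Vi=\binom kit^i$ gives $\E w(V)=Q(t)$. Taking $t=0,1$ gives $w(0)$ and $w(k)$. The symmetry of $Q$ holds because $T_l(x)/x$ is an even polynomial.

Since $|T_l(x)|=|\sin(l\arcsin x)|$, we have $|T_l(x)/x|\le\min(l,1/|x|)$ on $[-1,1]$, and $|T_l(x)/x|\ge2l/\pi$ for $|x|\le1/l$. The denominator of $Q$ is therefore at least $cl^3$, and
\[
0\le Q'(t)\le C\min\{l,\ l^{-3}|2t-1|^{-4}\}.
\]
The integral in the lemma equals $\int_0^1|\Phi^{-1}(t)|Q'(t)\,dt$. On $[1/4,3/4]$ we have $|\Phi^{-1}(t)|\le C|2t-1|$, so this interval contributes at most $C/l$. The rest contributes at most $Cl^{-3}$.

The absolute values of the coefficients of $T_l$ sum to at most $3^l$, by its recurrence. The substitution $x=2t-1$ multiplies such a sum by at most $3^k$ in degree $k$. Hence $\|w\|\le\sum_i|Q_i|\le C3^{4l}3^k\le C9^k$.
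\end{proof}

\subsection{Perturbation of the boundary}

At each pass choose $a'>a$ and $a'/2<\lambda<b'<b$, as (A2) allows. When $d=1$ take $a'=0$. These numbers always refer to the pass that attracts the point under consideration. We write $dz$ and $|Z|$ for surface measure on $\Gamma$, which is counting measure when $d=1$.

The next lemma provides a closed ball $B$, and $\|\cdot\|$ denotes the supremum norm on $B$. Call $p$ \emph{admissible} if $\|p-f_0\|_{C^2(B)}\le3\eta$. Call it \emph{regular} if in addition $\|p\|_{\beta_0}$ is at most a fixed constant. That constant and $g_0\in(0,1]$ are chosen so that $f_0$, every $f\in\cF(\beta)$ and every $K_g*f$ with $g\le g_0$ are regular and within $2\eta$ of $f_0$ in $C^2$.

\begin{lemma}\label{lem:geom}
There are modes $M_1,\dots,M_r$ of $f_0$, a relatively compact open subset $\Sigma$ of the hypersurface $\Gamma$ containing $\Gamma\cap\Omega$, a smooth unit vector field $\nu$ transversal to $\overline\Sigma$, a number $y_0>0$ and a closed ball $B$ with the following properties. The map $\Psi(z,y)=z+y\nu(z)$ is a bi-Lipschitz $C^1$ diffeomorphism from $\Sigma\times(-y_0,y_0)$ onto an open set $U$. If $\eta$ is small, then for every admissible $p$ the trajectories from $\Omega\cup U$ stay in $B$, and:
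\begin{itemize}
\item[(i)] The function $p$ has a mode $M_j^p$ near each $M_j$, and $|M_j^p-M_j^{\tilde p}|\le C\|\nabla p-\nabla\tilde p\|$ for admissible $\tilde p$. Give label $j$ to the points attracted by $M_j^p$. Each point of $\Omega\setminus U$ has a label that does not depend on $p$. There is a $C^1$ function $u_p$ on $\Sigma$ such that $\Psi(z,y)$ has label $j_+(z)$ if $y>u_p(z)$ and label $j_-(z)$ if $y<u_p(z)$, where $j_\pm$ do not depend on $p$. The trajectory $x_z^p$ from $\Psi(z,u_p(z))$ converges to a pass of $p$, and $\sup_{p,z,t}|x_z^p(t)-x_z^{f_0}(t)|\to0$ as $\eta\to0$.
\item[(ii)] For bounded continuous $\zeta$, the equation $\Delta'=D^2p(x_z^p(t))\Delta+\zeta(t)$ has exactly one bounded solution on $[0,\infty)$ with $\Delta(0)\in\R\nu(z)$. It is $\Delta(t)=\int_0^\infty G_z(t,t')\zeta(t')\,dt'$, where $|G_z(t,t')|\le Ce^{-b'(t'-t)}$ for $t'\ge t$ and $|G_z(t,t')|\le Ce^{-c(t-t')}$ for $t'<t$.
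\item[(iii)] Let $\kappa(z)=\min\{1,\inf_{t\ge0}e^{a't}|\nabla p(x_z^p(t))|\}$ if $d\ge2$, and $\kappa=1$ if $d=1$. Then $\int_Z\kappa^{-1/2}dz\le C|Z|^{1/2}$ for all Borel $Z\subset\Sigma$.
\end{itemize}
When $f_0$ is infinitely differentiable we take $\nu$ to be the unit normal.
\end{lemma}

\begin{proof}
(i) We use the stable manifold theorem \cite[Chapter 2]{PdM}. It states that, near a hyperbolic zero of a $C^1$ vector field, every $C^1$-close field has a unique zero, whose local stable manifold is a $C^1$ graph over the stable eigenspace and varies continuously with the field in the $C^1$ topology.

Around a mode, a small ball on which $f_0$ is strongly concave traps the trajectories of every admissible $p$. This gives $M_j^p$ and the stated bound. It also shows that a compact subset of a basin of $f_0$ keeps its label when $\eta$ is small.

Around a pass, take a small cylinder whose axis is the unstable eigenvector and whose radius equals its half-height. Trajectories of admissible functions enter through its side and leave through its two lids. By (A1) and the Grobman--Hartman theorem, if the cylinder is small enough, each lid lies in the basin of one mode of $f_0$. It therefore keeps its label. The points that never leave form the local stable manifold, and the points on either side of it leave through the corresponding lid.

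It follows that $\Gamma$ is an embedded two-sided $C^1$ hypersurface. Compactness of $\Omega$ shows that finitely many modes and passes are involved and that $\Gamma\cap\Omega$ is compact. Choose $\Sigma,\nu,y_0$ and a time $T$ such that the time-$T$ map of $f_0$ sends $\overline U$ into the interiors of the cylinders. Pulling back the local stable manifolds by the time-$T$ map of $p$ and applying the implicit function theorem gives $u_p$. The compact set $\Omega\setminus U$ lies in the basins of the modes. The last assertion of (i) holds because the cylinders may be taken arbitrarily small.

(ii) We use the roughness theorem \cite[Lecture 4]{Cop}. It states that an exponential dichotomy on a half-line persists under a uniformly small change of the coefficient matrix. The complementary subspace at the initial time is unchanged, the exponents change arbitrarily little, and the new constants depend only on the old ones. Unequal forward and backward exponents are covered by subtracting a multiple of the identity.

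Let $H$ be the Hessian of $f_0$ at the pass. Since $D^2f_0(x_z^{f_0}(t))\to H$ uniformly in $z$, the equation for $f_0$ has a dichotomy with exponents arbitrarily close to $a$ and $b$ on some half-line, and hence on $[0,\infty)$. Its stable subspace at time zero is the tangent space of $\Gamma$. We may take $\R\nu(z)$ as the complement, with constants uniform in $z$ by transversality. By (i), the coefficient matrix for $p$ is uniformly close to that for $f_0$, so roughness applies again. The function $G_z$ is the Green function of the resulting dichotomy.

(iii) The case $d=1$ is trivial. For $d\ge2$ it suffices to prove $|\{\kappa<\varepsilon\}|\le C\varepsilon$, since then $\int_Z\kappa^{-1/2}dz\le\int_0^\infty\min(|Z|,Ct^{-2})\,dt$.

Take the cylinder and $\eta$ so small that $|D^2p-H|\le\varepsilon_1$ in the cylinder, where $\varepsilon_1$ is a small constant. Let $s^p$ be the pass of $p$. The speed along a trajectory changes by a bounded factor per unit of time, and $|\nabla p(x)|\ge c|x-s^p|$ in the cylinder. Hence $\kappa(z)<\varepsilon\le1$ implies that, for some integer $i\ge0$,
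\begin{equation}\label{eq:close}
|x_z^p(T+i)-s^p|\le C\varepsilon e^{-a'i}.
\end{equation}

Let $\Pi$ project onto the eigenspaces of $H$ for $b$ and $-a$. The difference $\delta$ of two trajectories in the cylinder solves $\delta'=\bar H(t)\delta$ with $|\bar H-H|\le\varepsilon_1$. If $H$ has other eigenvalues, let $-a_2<-a$ be the largest of them. When $|\Pi\delta|=|\delta-\Pi\delta|\neq0$, the derivative of $|\Pi\delta|^2-|\delta-\Pi\delta|^2$ is at least $(a_2-a-4\varepsilon_1)|\delta|^2>0$. So the cone $|\delta-\Pi\delta|\le|\Pi\delta|$ is forward invariant. Inside it, $|\Pi\delta(t)|\ge e^{-(a+2\varepsilon_1)t}|\Pi\delta(0)|$.

Consider a line in the stable eigenspace parallel to a fixed eigenvector for $-a$. Two points of the local stable manifold above this line differ by a vector in the range of $\Pi$. Consequently, the points $x_z^p(T)$ above the line that satisfy \eqref{eq:close} for a given $i$ form a set of diameter at most $C\varepsilon e^{-(a'-a-2\varepsilon_1)i}$. Choose $2\varepsilon_1<a'-a$, sum over $i$ and integrate over the lines. The maps from $z$ to $x_z^p(T)$, and from the graph to the eigenspace, distort area by bounded factors. This proves the claim.
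\end{proof}

For regular $p$ and a bounded continuous vector field $\xi$, define
\begin{equation}\label{eq:S}
\Delta_z^0(t)=\int_0^\infty G_z(t,t')\,\xi(x_z^p(t'))\,dt',\qquad S(z)=\langle\Delta_z^0(0),\nu(z)\rangle.
\end{equation}
The following linearization is of Lyapunov--Perron type. Its remainder involves $\Delta_z^0$, in which the noise has already been averaged along the trajectory.

\begin{lemma}\label{lem:lin}
Let $p$ be regular and $\tilde p$ admissible. Put $\xi=\nabla\tilde p-\nabla p$ and $\omega=\|D\xi\|+\|\xi\|^{1/2}$. If $\eta$ is small, then $|u_{\tilde p}-u_p|\le C\|\xi\|$ and
\[
|u_{\tilde p}(z)-u_p(z)-S(z)|\le C\omega\int_0^\infty e^{-\lambda t}|\Delta_z^0(t)|\,dt\le C\omega\|\xi\|.
\]
\end{lemma}

\begin{proof}
The difference $\Delta=x_z^{\tilde p}-x_z^p$ is uniformly small, and $\Delta(0)=(u_{\tilde p}(z)-u_p(z))\nu(z)$. Since $D^2p$ is H\"older of order $1/2$,
\[
\Delta'=D^2p(x_z^p)\Delta+\xi(x_z^p)+\zeta,\qquad |\zeta|\le(\|D\xi\|+C|\Delta|^{1/2})|\Delta|.
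\]
By Lemma \ref{lem:geom}(ii), $\Delta=\Delta_z^0+G_z\zeta$. The operator $G_z$ is bounded in the supremum norm, and the factor multiplying $|\Delta|$ is small. Thus $\sup|\Delta|\le C\|\xi\|$, and so $|\zeta|\le C\omega|\Delta|$.

Because $0<\lambda<b'$, the operator $G_z$ is also bounded in the norm $[\Delta]=\int_0^\infty e^{-\lambda t}|\Delta(t)|\,dt$. Since $\omega$ is small, this gives $[\Delta]\le2[\Delta_z^0]$. Finally,
\[
|\Delta(0)-\Delta_z^0(0)|\le C\int_0^\infty e^{-b't}|\zeta(t)|\,dt\le C\omega[\Delta_z^0].\qedhere
\]
\end{proof}

\subsection{The clustering of one block}

Put $2\varepsilon_0=1-(d+4)/(2\beta_0+d_*)$, which is positive because $\beta_0>5/2$. Let $\hat f$ be the kernel estimate with bandwidth $g$ from $N$ observations with density $f\in\cF(\beta)$. Assume that
\begin{equation}\label{eq:range}
g\le g_0,\qquad Ng^{d+4}\ge N^{\varepsilon_0}.
\end{equation}
Set $p=K_g*f$, $\xi=\nabla\hat f-\nabla p$ and $\sigma=(Ng^{d_*+2})^{-1/2}\le N^{-\varepsilon_0/2}$. Taylor's formula and Lemma \ref{lem:lin} give
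\begin{equation}\label{eq:bias}
|u_p-u_f|\le C\|\nabla p-\nabla f\|\le Cg^{\beta-1}.
\end{equation}
The linear term \eqref{eq:S} has the form $S(z)=\sum_{i=1}^N\{Y_z(X_i)-\E Y_z(X_i)\}$, with a deterministic function $Y_z$ such that
\begin{equation}\label{eq:Y}
|Y_z(x)|\le C\sum_{i\ge0}e^{-b'i}\ell_{z,i}(x),\qquad
\ell_{z,i}(x)=\frac1{Ng^{d+1}}\int_i^{i+1}\one\{|x_z^p(t)-x|\le g\}\,dt.
\end{equation}
In particular $\ell_{z,i}\le\sigma^2$ and $|Y_z|\le C\sigma^2$. Write $\sigma_z^2=\operatorname{Var}S(z)$.

\begin{lemma}\label{lem:block}
Assume \eqref{eq:range} and fix $\alpha\ge2$. The event $\mathcal E=\{\|\hat f-p\|_{C^2(B)}\le N^{-\varepsilon_0/3}\}$ has probability at least $1-C_\alpha N^{-\alpha}$, and $\hat f$ is admissible on it. Moreover $\int_\Sigma\sigma_z\,dz\le C\sigma$, and
\begin{equation}\label{eq:rem}
\Big\|\one_{\mathcal E}\int_\Sigma|u_{\hat f}-u_p-S|\,dz\Big\|_{L^\alpha}\le C_\alpha\sigma N^{-\varepsilon_0/6}.
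\end{equation}
Consequently,
\begin{equation}\label{eq:edm}
\E_fL_f(\sC(\hat f))\le C\big(\sigma+\sup|u_p-u_f|\big)\le C(\sigma+g^{\beta-1}).
\end{equation}
\end{lemma}

\begin{proof}
At each point, a derivative of $\hat f-p$ of order at most two is a centred sum whose variance and summands are bounded by $CN^{-\varepsilon_0}$. Third derivatives are bounded by a power of $N$. Bernstein's inequality on a grid of polynomial size proves the statement about $\mathcal E$.

We next claim that, for $X$ with density $f$,
\begin{equation}\label{eq:window}
N\E\,\ell_{z,i}(X)^2\le C\sigma^2e^{a'i}/\kappa(z).
\end{equation}
For $d=1$ the trajectory is constant and this is immediate. For $d\ge2$, let $v\ge\kappa(z)e^{-a'(i+1)}$ be the least speed on $[i,i+1]$; we may assume $v>0$. The greatest speed there is at most $Cv$. If $t_1\le t_2$ are two times in this interval at which the trajectory is within $g$ of $x$, then
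\[
v^2(t_2-t_1)\le p(x_z^p(t_2))-p(x_z^p(t_1))\le Cg(v+g).
\]
The time spent within $g$ of $x$ is therefore at most $Cg/v$; this is trivial when $g>v$. Thus $\sup\ell_{z,i}\le C/(Ng^dv)$. Also $\int\ell_{z,i}(x)\,dx\le C/(Ng)$. Multiplying these bounds proves \eqref{eq:window}.

By \eqref{eq:window} and the moment form of Bernstein's inequality, every deterministic matrix function $A(t)$ of norm at most one satisfies
\[
\Big\|\int_i^{i+1}A(t)\xi(x_z^p(t))\,dt\Big\|_{L^\alpha}\le C_\alpha\sigma e^{a'i/2}\kappa(z)^{-1/2}.
\]
Summing over $i$ with the bounds on $G_z$, and using $b'>a'/2$, we obtain
\[
\|\Delta_z^0(t)\|_{L^\alpha}\le C_\alpha\sigma e^{a't/2}\kappa(z)^{-1/2}.
\]
At $t=0$, Lemma \ref{lem:geom}(iii) gives the bound on $\int\sigma_z\,dz$. On $\mathcal E$ we have $\omega\le CN^{-\varepsilon_0/6}$. Since $\lambda>a'/2$, Lemma \ref{lem:lin} and Minkowski's inequality give \eqref{eq:rem}. Finally, $L_f(\sC(\hat f))\le C\int|u_{\hat f}-u_f|\,dz$ on $\mathcal E$, which gives \eqref{eq:edm}.
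\end{proof}

The next lemma is the step that requires $d\ge3$. It says that one observation affects only a small part of the boundary.

\begin{lemma}\label{lem:infl}
Let $d\ge3$, assume \eqref{eq:range}, and put $I(x)=\int_\Sigma|Y_z(x)|\,dz$. There is a constant $\vartheta>0$ such that $\sup I\le C\sigma^2$ and $N\E I(X)^2\le C\sigma^2g^{2\vartheta}$.
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:Y}. Let $\Lambda_1$ be a uniform Lipschitz constant for $\nabla p$ on $\R^d$, and let $Z_i(x)=\{z:\ell_{z,i}(x)>0\}$. If $z\in Z_i(x)$, Gronwall's inequality places $x_z^p(0)$ within $\varrho=ge^{\Lambda_1(i+1)}$ of the backward trajectory of $x$ over the times $[-i-1,-i]$. This curve has bounded length. When $\varrho\le1$, its $\varrho$-neighbourhood is covered by $C/\varrho$ balls of radius $2\varrho$, so $|Z_i(x)|\le C\varrho^{d-2}$. As $d\ge3$, in all cases $|Z_i(x)|\le C\min(1,ge^{\Lambda_1i})$.

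Put $I_i(x)=\int_\Sigma\ell_{z,i}(x)\,dz$. The Cauchy--Schwarz inequality gives
\[
I_i(x)^2\le\int_{Z_i(x)}\kappa^{-1/2}dz\ \int_\Sigma\kappa^{1/2}\ell_{z,i}(x)^2\,dz.
\]
By Lemma \ref{lem:geom}(iii) and \eqref{eq:window}, for any $0<\vartheta\le1/4$,
\[
\{N\E I_i(X)^2\}^{1/2}\le C\sigma e^{a'i/2}\min(1,ge^{\Lambda_1i})^{1/4}\le C\sigma g^\vartheta e^{(a'/2+\Lambda_1\vartheta)i}.
\]
Here the portions of $\Sigma$ belonging to different passes are treated separately. Choose $\vartheta$ so that $a'/2+\Lambda_1\vartheta<b'$ at every pass, and sum over $i$ using \eqref{eq:Y}.
\end{proof}

\subsection{The upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Let $g_\beta$ be the largest element of $\mathcal G$ not exceeding $(mk)^{-1/(2\beta+d-1)}$. Fix $g\in\mathcal G$ with $g\le g_\beta$. Then \eqref{eq:range} holds, and
\[
g\le m^{-1/(2\beta_1+d-1)},\qquad g^{\beta-1}\le\epsilon(g),\qquad \epsilon(g)\asymp\sigma/k.
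\]
Lemma \ref{lem:w} gives $\|w\|\le Cm^{3c_1}$. We first show that, if $c_1$ is small enough, then with probability at least $1-m^{-2}$,
\begin{equation}\label{eq:fixedg}
\max_{\sD\in\mathfrak D}|\hat L_g(\sD)-L_f(\sD)|\le C_1\epsilon(g).
\end{equation}
Let $\Omega_j$ be the cell of $\sC(f)$ with label $j$. A superscript $(i)$ refers to the $i$th block.

\emph{Step 1: linearized votes.} Suppose that $\mathcal E$ occurs for every block. The estimated modes are then within a negative power of $m$ of the modes of $f$, so single linkage recovers the labels of Lemma \ref{lem:geom}. A label found by no block can be added with $V_j=0$. This does not change $\hat L_g$, because $w(0)=0$.

Define vote counts $V_j^*$ on the whole probability space as follows. On $\Omega\setminus U$ every block votes for the true label. At $\Psi(z,y)$, block $i$ votes for $j_+(z)$ if $y>u_p(z)+S^{(i)}(z)$, and for $j_-(z)$ otherwise. On the event above, the actual and linearized votes of a block differ only between the graphs of $u_{\hat f^{(i)}}$ and $u_p+S^{(i)}$. By \eqref{eq:rem} with large $\alpha$ and Markov's inequality, outside an event of probability $m^{-3}$,
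\begin{equation}\label{eq:step1}
\int_\Omega|w(V_j)-w(V_j^*)|\,dP_f\le C\|w\|k\sigma N^{-\varepsilon_0/7}\le\sigma/k\qquad\text{for all }j.
\end{equation}

\emph{Step 2: their mean.} Let $F_z(y)=\Pr\{u_p(z)+S(z)<y\}$. The $L_1$ Berry--Esseen theorem \cite{Gol} applies to a sum of independent centred variables $W_i$ with total variance $s^2$. It bounds the $L_1$ distance between the distribution function of the sum and that of $N(0,s^2)$ by $\sum_i\E|W_i|^3/s^2$. Our summands are bounded by $C\sigma^2$, so
\[
\int_\R\Big|F_z(y)-\Phi\Big(\frac{y-u_p(z)}{\sigma_z}\Big)\Big|\,dy\le C\sigma^2.
\]
If $\sigma_z=0$, the normal distribution is read as a point mass. Lemma \ref{lem:w} and \eqref{eq:bias} now give
\[
\int_\R\big|Q(F_z(y))-\one\{y>u_f(z)\}\big|\,dy\le C(k\sigma^2+\sigma_z/k+g^{\beta-1}).
\]
If $j_+(z)\ne j_-(z)$, then $\E w(V_j^*)$ at $\Psi(z,y)$ equals $Q(F_z(y))$ for $j=j_+(z)$ and $1-Q(F_z(y))$ for $j=j_-(z)$. In all other cases $w(V_j^*)=\one_{\Omega_j}$ almost everywhere in $\Omega$. Integrating over $z$ and using Lemma \ref{lem:block}, we get
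\begin{equation}\label{eq:step2}
\int_\Omega|\E w(V_j^*)-\one_{\Omega_j}|\,dP_f\le C(k\sigma^2+\sigma/k+g^{\beta-1})\le C\epsilon(g).
\end{equation}

\emph{Step 3: concentration.} For a fixed Borel set $A\subset\Omega$, let $W=\int_Aw(V_j^*)\,dP_f$. Replacing one observation $x$ by $x'$ moves one linearized boundary by at most $|Y_z(x)|+|Y_z(x')|$ at $z$. It therefore changes $W$ by at most $C\|w\|\{I(x)+I(x')\}$.

By Lemma \ref{lem:infl}, the Doob martingale of $W$ has increments bounded by $\bar b=C\|w\|\sigma^2$ and total conditional variance at most $\bar v=C\|w\|^2k\sigma^2g^{2\vartheta}$. Freedman's inequality \cite{Fre} bounds the probability of a deviation $t$ by $2\exp\{-t^2/(2\bar v+2\bar bt)\}$. Hence
\begin{equation}\label{eq:step3}
\Pr\{|W-\E W|>\sigma/k\}\le2\exp\Big(-c\min\Big\{\frac{g^{-2\vartheta}}{\|w\|^2k^3},\frac1{\|w\|k\sigma}\Big\}\Big)\le2\exp(-m^{2c_1}).
\end{equation}

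Conditionally on the blocks, Hoeffding's inequality gives
\begin{equation}\label{eq:step4}
|P'(A)-P_f(A)|\le m^{c_1-1/2},\qquad
\Big|\hat P_j(A)-\int_Aw(V_j)\,dP_f\Big|\le\|w\|m^{c_1-1/2},
\end{equation}
except with probability $4\exp(-cm^{2c_1})$. Since $\sigma\ge m^{-1/2}g^{-2}$, both bounds are at most $\sigma/k$. Together, \eqref{eq:step1}--\eqref{eq:step4} yield
\begin{equation}\label{eq:cell}
|\hat P_j(A)-P_f(A\cap\Omega_j)|\le C\epsilon(g).
\end{equation}

\emph{Step 4: all the cells.} Each partition in $\mathfrak D$ has at most $m$ cells of probability at least $1/m$. Its other cells can be pooled into at most $m+1$ groups of probability at most $2/m$. Apply a union bound over these cells and groups, the set $\Omega$, the $r$ labels and all the partitions. Then \eqref{eq:cell} holds for all the large cells. A small cell $D$ in a group $A$ satisfies $|\hat P_j(D)|\le\|w\|P'(A)\le C\epsilon(g)$ and $P_f(D)\le\epsilon(g)$, so \eqref{eq:cell} holds for it too. A matching involves at most $r$ labels. This proves \eqref{eq:fixedg}.

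\emph{Step 5: the choice of $g$.} Since $|\mathcal G|\le C\log m$, inequality \eqref{eq:fixedg} holds for all $g\le g_\beta$ in $\mathcal G$ with probability at least $1-1/m$. If $\tau\ge\tau_0=2C_1$, then $g_\beta$ satisfies \eqref{eq:lepski} on this event, so $\hat g\ge g_\beta$. Therefore
\[
|\hat L(\sD)-L_f(\sD)|\le|\hat L_{\hat g}(\sD)-\hat L_{g_\beta}(\sD)|+C_1\epsilon(g_\beta)\le(\tau+C_1)\epsilon(g_\beta).
\]
Finally, $\epsilon(g_\beta)\le C(mk)^{-\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle} and Corollary \ref{cor:h}]
Apply Theorem \ref{thm:loss} conditionally on $X_1,\dots,X_n$. With probability at least $1-1/m$, the excess loss of $\hat\sD$ is at most
\[
2C\tau(mk)^{-\gamma}\le C'(\log\log n)^{1+2\gamma}(n\log n)^{-\gamma}.
\]
Since $\gamma<1/2$, this gives \eqref{eq:oracle}. The exceptional event adds at most $1/m$ to the expectation, which is absorbed in the remainder. For the corollary, the expected minimum is at most the minimum of the expectations. Moreover \eqref{eq:edm}, with $N=n$ and a dyadic bandwidth of order $n^{-1/(2\beta+d_*)}$, gives in every dimension
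\begin{equation}\label{eq:oraclerate}
\sup_{f\in\cF(\beta)}\inf_{h\in\mathcal H_n}\EDM_f(h)\le C_2\rho_n.\qedhere
\end{equation}
\end{proof}

\subsection{The lower bounds}

We perturb $f_0$ in thin tubes around pieces of boundary trajectories. Minimax lower bounds for a single integral curve were obtained in \cite{Sak}.

\begin{lemma}\label{lem:tubes}
Assume (A1), (A2) and (B). For every small $g$ there are functions $\varphi_1,\dots,\varphi_J$ with disjoint supports and zero integrals, where $J=1$ if $d\le2$ and $J\asymp g^{-(d-2)}$ if $d\ge3$, with the following properties. For $\theta\in[-1,1]^J$, the function $f_\theta=f_0+\sum_i\theta_i\varphi_i$ belongs to $\cF(\beta)$, and $|f_\theta-f_0|\le Cg^\beta f_0$. Also $\int\varphi_i^2/f_0\le Cg^{2\beta+d_*}$. Finally, there are numbers $\mu_i\asymp1/J$ such that, uniformly in $\theta$ and $\theta'$,
\begin{equation}\label{eq:sep}
\dm_{f_0}(\sC(f_\theta),\sC(f_{\theta'}))=g^{\beta-1}\Big\{\sum_i\mu_i|\theta_i-\theta_i'|+O(g^{1/2})\Big\}.
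\end{equation}
The same formula holds for $\dm_{f_\theta}$.
\end{lemma}

\begin{proof}
For $d\ge2$, move $z_0$ slightly within $\Gamma$ so that it is not critical. Take smooth coordinates $(t,s)\in\R\times\R^{d-2}$ on a small patch of $\Gamma$ around $z_0$ in which $\nabla f_0=\partial_t$. Put $v_i=\chi_1(t)\chi_2((s-s_i)/g)$. Here $\chi_1,\chi_2$ are nonzero, nonnegative smooth bumps, and the $J$ centres $s_i$ are chosen so that the supports are disjoint and lie in a fixed compact part of the patch. For $d=2$ omit $\chi_2$. For $d=1$ the patch is $\{z_0\}$ and $v_1=1$ there.

Write $b_\nu=\nu^\top D^2f_0\,\nu$ and $\psi_i=\nabla f_0\cdot\nabla v_i-b_\nu v_i$, where the first term is absent when $d=1$. Let $\phi$ be smooth, odd and supported in $(-1,1)$, with $\phi'(0)=1$. For a small constant $\delta>0$ define
\[
\varphi_i(\Psi(z,y))=\delta g^\beta\,\psi_i(z)\,\phi(y/g)\big/\operatorname{Jac}\Psi(z,y).
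\]
Then $\int\varphi_i=0$, and the support of $\varphi_i$ has volume $O(g^{d_*})$. Derivatives of $f_\theta-f_0$ of order $j$ are $O(\delta g^{\beta-j})$, so $\|f_\theta-f_0\|_\beta\le C\delta$. This proves everything except \eqref{eq:sep}.

On $\Gamma$ we have $\nabla\varphi_i=\delta g^{\beta-1}\psi_i\nu$. Apply Lemma \ref{lem:lin} with $p=f_0$ and $\tilde p=f_\theta$. The flow preserves the tangent spaces of $\Gamma$, so along a trajectory the unit normal satisfies $\nu'=-D^2f_0\,\nu+b_\nu\nu$. The normal component $e(t)=\langle\Delta_z^0(t),\nu\rangle$ therefore solves
\[
e'=b_\nu e+\delta g^{\beta-1}\sum_i\theta_i\psi_i.
\]
Since $b_\nu\to b>0$, this equation has only one bounded solution, which is $\delta g^{\beta-1}\sum_i\theta_iv_i$ evaluated along the trajectory. Here $\omega=O(g^{1/2})$, so
\[
u_{f_\theta}=\delta g^{\beta-1}\sum_i\theta_iv_i+O(g^{\beta-1/2})\quad\text{uniformly on }\Sigma.
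\]

The two clusters adjacent to $z_0$ have positive probability, and both partitions differ from $\sC(f_0)$ on a set of probability $o(1)$. An optimal matching must therefore pair these two clusters according to their labels. The distance is at least the mass between the two graphs over the patch, and at most the mass between them over $\Sigma$. This gives \eqref{eq:sep} with $\mu_i=\delta\int v_if_0\,dz$. Replacing $P_{f_0}$ by $P_{f_\theta}$ changes the distance by a factor $1+O(g^\beta)$.
\end{proof}

Below, $\mathbb P_\theta$ is the law of $2n$ observations from $f_\theta$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(a) The upper bound follows from \eqref{eq:edm} with bandwidth $n^{-1/(2\beta+d_*)}$. For the lower bound take $ng^{2\beta+d_*}=1$ and $\theta\in\{0,1\}^J$. Laws whose indices differ in one coordinate have bounded $\chi^2$ divergence. By Assouad's lemma \cite[Chapter 2]{Tsy}, every estimator $\hat\theta$ has $\max_\theta\E_\theta\sum_i|\hat\theta_i-\theta_i|\ge cJ$. Given $\hat\sD$, let $\hat\theta$ minimize $\dm_{f_0}(\hat\sD,\sC(f_\theta))$. Then $\dm_{f_0}(\sC(f_{\hat\theta}),\sC(f_\theta))\le4L_{f_\theta}(\hat\sD)$, and \eqref{eq:sep} gives the result.

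(b) For $d\le2$ the same construction gives two laws with bounded $\chi^2$ divergence, under which the losses of $\sC(f_0)$ differ by at least $c\rho_n$. The two-point bound applies.

For $d\ge3$ we use moment matching, as in \cite{LNS,CL11}. Take $ng^{2\beta+d-1}=\log n$, and let $R$ be the smallest even integer above $C_3\log n$, where $C_3$ is a large constant. By \cite[Lemma 1]{CL11}, there are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ with equal moments up to order $R$ and with $\int|t|\,d(\Pi_1-\Pi_0)\ge c/R$. Draw the coordinates of $\theta$ independently from $\Pi_0$, or independently from $\Pi_1$. The standard deviation of $\sum_i\mu_i|\theta_i|$ is $O(J^{-1/2})=O(g^{1/2})$. By \eqref{eq:sep}, under the two priors $L_{f_\theta}(\sC(f_0))$ is within $o(g^{\beta-1}/R)$, in probability, of two values at distance at least $cg^{\beta-1}/R$. This distance has order $\rho_n(\log n)^{\gamma-1}$. It remains to show that the total variation distance between the two mixtures of $\mathbb P_\theta$ tends to zero.

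Let $p_i$ be the probability of the support of $\varphi_i$, and let $N_i$ count the observations in it. The joint law of the counts does not depend on $\theta$. Given the counts, the observations in different supports are independent under either mixture. Put $\lambda_i=p_i^{-1}\int\varphi_i^2/f_0$. In the $i$th support, the conditional likelihood ratios of the parameter values $t$ and $t'$ with respect to zero have inner product $(1+tt'\lambda_i)^{N_i}$. By the Cauchy--Schwarz inequality, the conditional total variation distance ${\rm TV}_i$ in that support satisfies
\[
{\rm TV}_i^2\le\frac14\sum_{j\ge0}\binom{N_i}j\lambda_i^j\Big\{\int t^jd(\Pi_1-\Pi_0)\Big\}^2\le\sum_{j>R}\binom{N_i}j\lambda_i^j.
\]
Now $\E\binom{N_i}j\le(2np_i)^j/j!$ and $2np_i\lambda_i\le C\log n$. Thus $\E\,{\rm TV}_i^2\le n^{-4}$ if $C_3$ is large. The distance between the mixtures is at most $\sum_i\E\,{\rm TV}_i\le Jn^{-2}$, which tends to zero.
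\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Use Lemma \ref{lem:tubes} with $ng^{2\beta+1}=t$, where $1\le t\le\log n$, and with $\theta\in\{0,1\}$. The distance $\varsigma=\dm_{f_0}(\sC(f_0),\sC(f_1))$ is at least $ct^\gamma\rho_n$, and $\int(d\mathbb P_1/d\mathbb P_0)^2d\mathbb P_0\le e^{Ct}$. The constants do not depend on $t$.

Let $R_0,R_1$ be the risks of $\hat\sD$ at $f_0,f_1$, and let $\mathcal A=\{L_{f_0}(\hat\sD)\ge\varsigma/2\}$. The Markov and Cauchy--Schwarz inequalities give $\mathbb P_1(\mathcal A)^2\le2e^{Ct}R_0/\varsigma$. Outside $\mathcal A$, the triangle inequality gives $L_{f_1}(\hat\sD)\ge\varsigma/4$. So $R_0\le\varsigma e^{-Ct}/8$ implies $R_1\ge\varsigma/8$. We conclude that
\begin{equation}\label{eq:either}
R_0\ge ce^{-Ct}\rho_n\qquad\text{or}\qquad R_1\ge ct^\gamma\rho_n.
\end{equation}
Part (b) follows by taking $t$ to be a sufficiently small multiple of $\log n$.

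For part (a), we first check that $\inf_{h\in\mathcal H_n}\EDM_{f_0}(h)=o(\rho_n)$. If $q>\beta-1$, use $\|\nabla(K_h*f_0)-\nabla f_0\|\le Ch^q$ in \eqref{eq:bias} and \eqref{eq:edm}, with $h\asymp n^{-1/(2q+3)}$. In the symmetric case, the flow of $p=K_h*f_0$ preserves the hyperplane $\{x_1=0\}$. Trajectories from $\Sigma$ then cannot leave the cylinders through their lids, so $u_p=0$. A small fixed dyadic $h$ in \eqref{eq:edm} gives a risk of $O(n^{-1/2})$.

Now choose a constant $t$ with $ct^\gamma\ge AC_2+1$, where $C_2$ is the constant in \eqref{eq:oraclerate}. If the first alternative in \eqref{eq:either} holds, the expression in braces in part (a) is at least $\{ce^{-Ct}-o(1)\}\rho_n$ at $f_0$. If the second holds, it is at least $\rho_n$ at $f_1$.
\end{proof}

\end{document}
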